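\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Jf}{J^{\mathrm f}}
\newcommand{\Jc}{J^{\mathrm c}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\parskip\smallskipamount

\title{An asymptotic formula for the unserved energy of lossless
  rechargeable stores under Gaussian demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Renewable electricity systems will need rechargeable stores of very
  different durations.  We study the least long-run expected energy
  unserved (EEU) which such stores can achieve when net demand is a
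  stationary Gaussian process whose autocovariance is convex and tends
  to zero.  For any number of lossless stores with equal input and
  output rates, we approximate it by half the expected maximum
  overshoot of one Brownian motion above an explicit boundary.  We
  bound the error.  For bounded total power and variance, it tends to
  zero when no time scale retains a share of both.  A single policy,
  using no foresight, is then asymptotically optimal for every convex
  Lipschitz weighting of unserved energy.  The formula gives de-rating
  factors for stores of all durations.  For stores with losses it
  still gives the exact exponential rate at which EEU decays in the
  limit of high reliability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The balance between renewable generation and demand fluctuates over
hours, weeks and years, and different storage technologies suit these
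different time scales.  A planner needs to know how much demand a
given collection of stores will leave unserved, and how much firm
capacity each store replaces.  The second quantity determines what the
store is paid in a capacity market---see~\cite{ZWD}.  Both depend on
the stores being well scheduled, which must be done without knowledge
of future demand.

When shortfalls are isolated, and the stores are full at the start of
each, these questions are largely settled.  Cruise and
Zachary~\cite{CZ} and Evans \emph{et al.}~\cite{ETA} show that a
greedy policy minimises \emph{expected energy unserved} (EEU), and
that the stores matter only through their \emph{storage profile}.  The
paper~\cite{CZ} also determines the equivalent firm capacity of a
store.  It further shows that, if demand is known in advance, every
convex weighting of unserved energy is minimised by scheduling the
stores one at a time; under uncertainty the solution depends on the
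weighting.

Much less is known once recharging matters.  Analytic results mostly
concern a single store---see, for example, \cite{PROD,H1}.  For
several stores, optimal policies are known under special
conditions~\cite{ZTECA}.  Otherwise the usual methods are approximate
value functions~\cite{Z}, numerical decomposition by time
scale~\cite{RCCD}, the allocation of a frequency band to each
technology~\cite{Mak}, and simulation.  The simulations of
Hanser~\cite{H4} indicate that a set of stores is well described by
the power which it can sustain for each length of time.  We know of no
formula for the minimised EEU of rechargeable stores of arbitrary
durations.

The present paper gives an asymptotically exact one.  Let net demand
be a stationary Gaussian process with mean $-z\le0$ and with a convex
autocovariance tending to zero, and let $c(t)$ be the variance of its
average over a period of length~$t$.  Let each store~$i$ be lossless,
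with capacity~$E_i$ and with input and output rate~$P_i$.  Then the
minimised EEU per unit time is approximately
\begin{equation}
  \label{eq:main}
  \frac12\,\E\,\sup_{t>0}\Bigl(B_{c(t)}-z-\sum_i\min(P_i,E_i/t)\Bigr)^+,
\end{equation}
where $B$ is a standard Brownian motion.  Thus a control problem with
one state variable for each store, driven by a process which need not
be Markov, reduces to a one-dimensional boundary crossing problem.  Our
bound on the error does not depend on the number of stores.  For
bounded total power and variance, it tends to zero if either the
variance of demand or the power of the stores is spread ever more
thinly over time scales, or if the two occupy ever more distant time
scales.  The bound is not numerically sharp, and it is uninformative
when much of the variance and much of the power share one time scale.

Section~\ref{sec:model} describes the model.  In
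Section~\ref{sec:profiles} we bound the minimised EEU on both sides by
static problems, allowing losses and non-Gaussian marginal
distributions.  In Section~\ref{sec:weighted} we solve these problems
for lossless stores and prove our main result,
Theorem~\ref{thm:main}, which extends~\eqref{eq:main} to weighted EEU.
In Section~\ref{sec:reliable} we show that~\eqref{eq:main} has the
correct exponential order in highly reliable systems, even with losses
and with no condition on time scales.  Section~\ref{sec:efc} derives
de-rating factors, and Section~\ref{sec:examples} gives examples.

\section{Model}
\label{sec:model}

The model has three components.
\begin{compactenum}[(a)]
\item A set $S=\{1,\dots,n\}$ of \emph{stores}, initially full.
  Store~$i$ has capacity $E_i>0$, output rate~$P_i$, input rate
  $Q_i\in(0,P_i]$ and efficiency $\eta_i\in(0,1]$.  Its rate of
  discharge~$r_i(t)$ and its level $E_i(t)$ satisfy
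  \begin{equation}
    \label{eq:constraints}
    -Q_i\le r_i(t)\le P_i,\qquad
    E_i(t)=E_i-\int_0^t r_i(u)\,du\in[0,E_i].
  \end{equation}
  It supplies power $\psi_i(r_i(t))$ to the system, where
  $\psi_i(r)=\min(r,r/\eta_i)$.  We call the store \emph{lossless} if
  $\eta_i=1$, and \emph{ideal} if also $Q_i=P_i$.
\item A \emph{demand process} $d(t)=\varphi(X(t))$, negative values of
  which are surpluses.  Here $\varphi$ has Lipschitz constant at
  most~$1$, and $X$ is a centred stationary Gaussian process with
  continuous paths and variance~$\sigma^2>0$.  Its autocovariance~$C$
  is convex on $[0,\infty)$ and tends to zero.  Examples are mixtures
  of exponentials and $C(t)=(1+t)^{-\gamma}$; periodic components are
  excluded.  We say that demand is \emph{Gaussian with margin~$z$} if
  $\varphi(x)=x-z$.
\item A \emph{weighting} $w$, which is convex and nondecreasing,
  vanishes on $(-\infty,0]$, and has Lipschitz constant at most~$1$.
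  The case $w(x)=x^+$ gives EEU.
\end{compactenum}
These assumptions are in force throughout.

A \emph{policy} is a process $(r_i(t))$
satisfying~\eqref{eq:constraints}, and its cost over $[0,T]$ is
\begin{equation}
  \label{eq:cost}
  \frac1T\,\E\int_0^T w\Bigl(d(t)-\sum_{i\in S}\psi_i(r_i(t))\Bigr)\,dt.
\end{equation}
The integrand is convex in the rates.  Stores may charge each other,
and may charge while some demand is unserved; any remaining surplus is
spilled.  A policy is \emph{causal} if it is adapted to
$\D_t=\sigma(d(u),\,0\le u\le t)$.  Let $\Jc$ be the infimum over
causal policies of the upper limit of~\eqref{eq:cost} as $T\to\infty$.
Let $\Jf$ be the infimum of its lower limit over policies with
\emph{foresight}, which may depend on the whole path of~$X$.  Thus
$\Jf\le\Jc$.

We write $P=\sum_iP_i$, and number the stores so that their
\emph{durations} $\tau_i=E_i/P_i$ satisfy $\tau_1\le\dots\le\tau_n$.
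The letter $Z$ denotes a standard normal variable.

\section{Storage and variance profiles}
\label{sec:profiles}

The storage profile of~\cite{CZ}, and its running average, are
\[
  s(t)=\sum_{i\colon\tau_i\ge t}P_i,\qquad
  \bar s(t)=\frac1t\int_0^ts(u)\,du=\sum_{i\in S}\min(P_i,E_i/t).
\]
The second of these is the sustained-power envelope of~\cite{H4}.  For
demand we use P\'olya's representation of a convex covariance,
\[
  C(t)=\int_{(0,\infty)}(1-|t|/a)^+\,\nu(da),\qquad \nu(da)=a\,C''(da),
\]
in which $\nu$ has total mass~$\sigma^2$.  Define the \emph{variance
  profile}
\[
  V(t)=\nu((t,\infty))=C(t)-tC'(t+).
\]
Thus $s(t)$ is the power, and $V(t)$ the variance, at time scales
beyond~$t$.

A store can follow fluctuations much faster than its duration, while
its output must average to zero over much slower ones.  To express
this we regard the value of~$X$ at one instant as the endpoint of a
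Brownian motion which adds in the components of~$X$ from the slowest
to the fastest.  (This viewpoint is familiar for hierarchical Gaussian
fields---see~\cite{BK}.)  Let $(\F_u)$ be the natural filtration of a
standard Brownian motion~$B$.  For a vector $v$ with
$\sigma^2\ge v_1\ge\dots\ge v_n\ge0$, the \emph{static problem} is to
find
\begin{equation}
  \label{eq:static}
  \Psi(v)=\inf\,\E\,w\Bigl(\varphi(B_{\sigma^2})-\sum_{i\in S}\psi_i(\rho_i)\Bigr),
\end{equation}
the infimum being over $\F_{\sigma^2}$-measurable random variables
such that
\begin{equation}
  \label{eq:feasible}
  -Q_i\le\rho_i\le P_i,\qquad \E(\rho_i\mid\F_{v_i})=0,\qquad i\in S.
\end{equation}
For $\lambda>0$ write $v(\lambda)=(V(\lambda\tau_i),\,i\in S)$.  We say
that demand is \emph{$\delta$-broad}, where $0<\delta\le1/2$, if
\begin{equation}
  \label{eq:broad}
  C(t)-C(2t)\le\delta\sigma^2\qquad\text{for all }t>0.
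\end{equation}

\begin{theorem}
  \label{thm:static}
  For any set of stores, possibly with losses, and any $K\ge1$,
  \begin{equation}
    \label{eq:sandwich}
    \Psi(v(K))-2(\sigma+P)K^{-1/4}\le\Jf\le\Jc\le\Psi(v(1/K))+P/K.
  \end{equation}
  If demand is $\delta$-broad, then $\Jf$ and $\Jc$ are both within
  $7(\sigma+P)\sqrt{\delta\log_2(1/\delta)}$ of $\Psi(v(1))$.
\end{theorem}

\begin{proof}
  Given $\lambda>0$, put $a_i=\lambda\tau_i$ and $v=v(\lambda)$, with
  $a_0=0$, $a_{n+1}=\infty$, $v_0=\sigma^2$ and $v_{n+1}=0$.
  Enlarging the probability space, we may write
  $X=\xi_1+\dots+\xi_{n+1}$, where the $\xi_j$ are independent
  measurable centred stationary Gaussian processes with covariances
  $\int_{(a_{j-1},a_j]}(1-|t|/a)^+\nu(da)$.  For each~$t$ the vector
  $\xi(t)$ has the law of the vector of increments
  $(B_{v_{j-1}}-B_{v_j})$.  Write $\xi_{\le i}$ and $\xi_{>i}$ for its
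  coordinates with $j\le i$ and $j>i$.  Conditioning on these
  increments preserves~\eqref{eq:feasible} and, by Jensen's
  inequality, does not increase the cost.  Hence in~\eqref{eq:static}
  we may take $\rho_i=G_i(\xi)$, with the second constraint
  in~\eqref{eq:feasible} replaced by
  \begin{equation}
    \label{eq:feasible2}
    \E(G_i(\xi)\mid\xi_{>i})=0.
  \end{equation}

  \emph{The upper bound.}  Take $\lambda=1/K$ and any feasible
  functions~$G_i$.  Define the target rates
  \[
    \hat r_i(t)=\E\bigl(G_i(\xi(t))\mid\D_t\bigr)\in[-Q_i,P_i],
  \]
  choosing predictable versions.  Since $d(t)$ is $\D_t$-measurable,
  Jensen's inequality shows that the expected cost of these rates at
  each time is at most the static cost of~$(G_i)$.  The covariance of
  $\xi_j$ vanishes at lags of at least~$a_j$.  Hence $\xi_{\le i}(t)$
  is independent of the pair consisting of $\xi_{>i}(t)$ and
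  $(\xi(u),\,u\le t-a_i)$, and so~\eqref{eq:feasible2} gives
  \begin{equation}
    \label{eq:forget}
    \E(\hat r_i(t)\mid\D_{t-a_i})=0,\qquad t\ge a_i.
  \end{equation}

  Let each store follow its target, except that it neither discharges
  when empty nor charges when full.  (Its level is the two-sided
  reflection in $[0,E_i]$ of the target level.)  This is a causal
  policy.  Let $\ell_i(t)\ge0$ be the discharge withheld because the
  store is empty, so that
  $\psi_i(r_i(t))\ge\psi_i(\hat r_i(t))-\ell_i(t)$.  Put
  $y_i(t)=E_i-E_i(t)$.  Then $y_i(0)=0$ and
  $(y_i^2/2)'=y_i\hat r_i-E_i\ell_i$ almost everywhere, whence
  \[
    E_i\int_0^T\ell_i(t)\,dt\le\int_0^Ty_i(t)\hat r_i(t)\,dt.
  \]
  Set $y_i=0$ at negative times.  By~\eqref{eq:forget}, and since
  $Q_i\le P_i$,
  \[
    \E\,y_i(t)\hat r_i(t)
    =\E\bigl(y_i(t)-y_i(t-a_i)\bigr)\hat r_i(t)\le P_i^2a_i.
  \]
  The time average of $\E\ell_i$ is therefore at most
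  $P_i^2a_i/E_i=P_i/K$.  As $w$ is nondecreasing and $1$-Lipschitz,
  the upper bound follows.

  \emph{The lower bound.}  Take $\lambda=K$ and any policy with
  foresight on $[0,T]$.  We sample it at a random time and blur the
  result slightly.  Put $\beta=1-K^{-1/2}$.  Let $U$ be uniform on
  $[0,T]$ and let $\tilde\xi$ be a copy of~$\xi(0)$, these being
  independent of each other and of everything else.  Define
  \[
    \zeta=\beta\xi(U)+\sqrt{1-\beta^2}\,\tilde\xi,\qquad
    \rho_i=\E(r_i(U)\mid\zeta).
  \]
  Then $\zeta$ has the law of~$\xi(0)$, and $X(U)-\sum_j\zeta_j$ has
  variance $2(1-\beta)\sigma^2$.  By the Lipschitz conditions and
  Jensen's inequality, the cost~\eqref{eq:cost} is at least
  \begin{equation}
    \label{eq:blur}
    \E\,w\Bigl(\varphi\Bigl(\sum_j\zeta_j\Bigr)-\sum_i\psi_i(\rho_i)\Bigr)
    -\sqrt2\,\sigma K^{-1/4}.
  \end{equation}

  We show that $\rho_i$ nearly satisfies~\eqref{eq:feasible2}.  Fix
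  $i$, let $m(\zeta_{>i})=\E(\rho_i\mid\zeta_{>i})$, and let $\mu(t)$
  be the average over $\tilde\xi$ of
  $\sgn m\bigl(\beta\xi_{>i}(t)+\sqrt{1-\beta^2}\,\tilde\xi_{>i}\bigr)$.
  Then $\mu$ is stationary, $|\mu|\le1$, and
  \begin{equation}
    \label{eq:test}
    \E|m(\zeta_{>i})|=\frac1T\,\E\int_0^Tr_i(t)\mu(t)\,dt.
  \end{equation}
  Expand $\sgn m=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite
  polynomials of the nondegenerate coordinates, so that
  $\sum_\alpha c_\alpha^2\le1$.  By Mehler's formula
  (see~\cite{Janson}),
  $\mu(t)=\sum_\alpha c_\alpha\beta^{|\alpha|}h_\alpha(\xi_{>i}(t))$.
  For $j>i$ and $0\le u\le\tau_i$, the autocorrelation $\gamma_j(u)$
  of~$\xi_j$ is at least $1-u/a_i\ge1-1/K$.  For such~$u$, therefore,
  \begin{align}
    \E(\mu(u)-\mu(0))^2
    &=2\sum_\alpha c_\alpha^2\beta^{2|\alpha|}
      \Bigl(1-\prod_j\gamma_j(u)^{\alpha_j}\Bigr)\nonumber\\
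    &\le\frac2K\max_{k\ge0}k\beta^{2k}
      \le\frac1{eK(1-\beta)}=\frac1{e\sqrt K}.
      \label{eq:slow}
  \end{align}
  Divide $[0,T]$ at the times $t_k=k\tau_i$, and let $\bar\mu$ equal
  $\mu(t_k)$ on $[t_k,t_{k+1})$.  Since $|E_i(t)-E_i/2|\le E_i/2$,
  summation by parts gives
  \[
    \int_0^Tr_i\mu\,dt\le E_i
    +\frac{E_i}2\sum_{1\le k\le T/\tau_i}|\mu(t_k)-\mu(t_{k-1})|
    +P_i\int_0^T|\mu-\bar\mu|\,dt.
  \]
  From~\eqref{eq:test} and~\eqref{eq:slow}, and since $3/2<\sqrt e$,
  \[
    \E|m(\zeta_{>i})|\le E_i/T+P_iK^{-1/4}.
  \]

  Now, given $\zeta_{>i}$, multiply the positive part of~$\rho_i$ (if
  $m>0$) or its negative part (if $m<0$) by the factor in $[0,1]$ which
  makes its conditional mean zero.  This makes $\rho_i$ feasible.  It
  lowers $\psi_i(\rho_i)$ only in the first case, and the expected
  reduction is at most $\E|m(\zeta_{>i})|$.  Doing this for each~$i$,
  we see that the first term in~\eqref{eq:blur} is at least
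  $\Psi(v(K))-PK^{-1/4}-\sum_iE_i/T$.  The lower bound follows on
  letting $T\to\infty$.

  \emph{Broad demand.}  We first note that
  \begin{equation}
    \label{eq:shift}
    \Psi(v')\le\Psi(v)+\sqrt{2\theta}
    \qquad\text{if }v'_i\le v_i+\theta\text{ for all }i.
  \end{equation}
  Indeed, let $\rho$ be feasible for~$v$ relative to the Brownian
  motion $B'_u=B_{\theta+u}-B_\theta$.  Then
  $\E(\rho_i\mid\F_{\theta+v_i})=0$, so that
  $\E(\rho\mid\F_{\sigma^2})$ is feasible for~$v'$ relative to~$B$.
  Since $\Var(B'_{\sigma^2}-B_{\sigma^2})\le2\theta$, Jensen's
  inequality gives~\eqref{eq:shift}.  Next, each $a\in(t,2t]$
  contributes weight $t/2a\ge1/4$ to $C(t/2)-C(t)$, and
  so~\eqref{eq:broad} implies
  \begin{equation}
    \label{eq:octave}
    V(t)-V(2t)\le4\delta\sigma^2.
  \end{equation}
  Take $K=2^k$ with
  $k=\lceil2\log_2(1/\delta)\rceil\le3\log_2(1/\delta)$, so that
  $K^{-1/4}\le\sqrt\delta$.  The last assertion follows
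  from~\eqref{eq:sandwich} and from~\eqref{eq:shift} with
  $\theta=4k\delta\sigma^2$.
\end{proof}

\section{Minimisation of weighted EEU}
\label{sec:weighted}

We now solve the static problem for lossless stores.  The stores are
taken one at a time, \emph{shortest duration first}, and each levels
as far as it can the demand left by its predecessors.  Put
$d_0=\varphi(B_{\sigma^2})$ and, for $i=1,\dots,n$,
\begin{equation}
  \label{eq:pass}
  \rho_i=\max\bigl(-Q_i,\min(P_i,d_{i-1}-k_i)\bigr),\qquad
  d_i=d_{i-1}-\rho_i,
\end{equation}
where the level $k_i$ is $\F_{v_i}$-measurable and is such that
$\E(\rho_i\mid\F_{v_i})=0$.  Such a level exists: the conditional mean
decreases continuously from $P_i$ to $-Q_i$ as the level rises, and we
may take its least zero.  The proof of the next result adapts the
multiplier argument of \cite[Theorem~4]{CZ}.

\begin{theorem}
  \label{thm:pass}
  If the stores are lossless, then the rates~\eqref{eq:pass}, with any
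  such choice of levels, solve the static problem for every
  weighting~$w$.
\end{theorem}

\begin{proof}
  Write $d_i=f_i(d_{i-1})$.  The random function $f_i$ is
  nondecreasing and is determined by~$k_i$.  Let
  $k_i^*=f_n\circ\dots\circ f_{i+1}(k_i)$, with $k_n^*=k_n$.  This is
  $\F_{v_i}$-measurable, because $v_j\le v_i$ for $j>i$.  If
  $d_n>k_i^*$ then $d_i>k_i$, and so $\rho_i=P_i$.  If $d_n<k_i^*$
  then $d_i<k_i$, and so $\rho_i=-Q_i$.  Let $w'$ be the right
  derivative of~$w$.  For any feasible $\rho'$ it follows that
  \begin{align*}
    w\Bigl(d_0-\sum_i\rho_i'\Bigr)
    &\ge w(d_n)+w'(d_n)\sum_i(\rho_i-\rho'_i)\\
    &\ge w(d_n)+\sum_iw'(k_i^*)(\rho_i-\rho'_i).
  \end{align*}
  By~\eqref{eq:feasible}, each term of the last sum has mean zero.
\end{proof}

\begin{remark}
  In \cite[Theorem~4]{CZ} the stores may be taken in any order.  Here
  the order is what makes the multiplier $w'(k_i^*)$ measurable with
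  respect to~$\F_{v_i}$.
\end{remark}

For ideal stores and Gaussian demand the law of the residual
demand~$d_n$ can be found exactly.  For a nondecreasing function $b$ on
$[0,\sigma^2]$ with $b(0)=0$, and for $x\ge0$, define
\[
  M(b)=\sup_{0\le u\le\sigma^2}(B_u-b(u)),\qquad
  f(x)=\tfrac12\bigl(w(x-z)+w(-x-z)\bigr).
\]
The function $f$ is nondecreasing, with Lipschitz constant at
most~$1/2$.

\begin{theorem}
  \label{thm:law}
  Suppose that the stores are ideal and that demand is Gaussian with
  margin~$z$.  Let $b_v(u)=\sum_{i\colon v_i<u}P_i$.  Then we may take
  $k_i=B_{v_i}-z$, the variable $d_n+z$ is symmetric, and $|d_n+z|$ has
  the law of $M(b_v)$.  In particular $\Psi(v)=\E f(M(b_v))$.
\end{theorem}

\begin{proof}
  Put $\xi_i=B_{v_{i-1}}-B_{v_i}$, where $v_0=\sigma^2$ and
  $v_{n+1}=0$.  Put also $P_{n+1}=0$, $d_{n+1}=d_n$ and
  $R_i=d_i+z-B_{v_i}$, so that $R_0=0$ and $R_{n+1}=d_n+z$.  With the
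  stated levels, $d_{i-1}-k_i=R_{i-1}+\xi_i$, and so
  \begin{equation}
    \label{eq:soft}
    R_i=\sgn(R_{i-1}+\xi_i)\,\bigl(|R_{i-1}+\xi_i|-P_i\bigr)^+,
    \qquad 1\le i\le n+1.
  \end{equation}
  By induction, $R_i$ and $\rho_i$ are odd functions of
  $(\xi_1,\dots,\xi_i)$.  They are thus symmetric and independent
  of~$\F_{v_i}$, and so the levels are admissible.

  Let $W$ be a Brownian motion.  By L\'evy's description of reflected
  Brownian motion, $|x+W_t|$ has the law of
  $\max(|x|+W_t,\,W_t-\min_{u\le t}W_u)$.  Reversing time, it also has
  the law of
  \begin{equation}
    \label{eq:levy}
    \max\Bigl(|x|+W_t,\ \max_{u\le t}W_u\Bigr).
  \end{equation}
  Now define
  \[
    M_i=\sup_{v_i\le u\le\sigma^2}
    \Bigl(B_u-B_{v_i}-\sum_{j\le i\colon v_j<u}P_j\Bigr).
  \]
  Then $M_0=0$ and $M_{n+1}=M(b_v)$.  Separating the cases $u=v_i$,
  $v_i<u\le v_{i-1}$ and $u>v_{i-1}$, we find
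  \[
    M_i=\Bigl(\max\Bigl(M_{i-1}+\xi_i,\
    \max_{v_i\le u\le v_{i-1}}(B_u-B_{v_i})\Bigr)-P_i\Bigr)^+.
  \]
  Both $M_{i-1}$ and $R_{i-1}$ are independent of the increments of
  $B$ on $[v_i,v_{i-1}]$.  Hence, from~\eqref{eq:soft}
  and~\eqref{eq:levy} and by induction, $|R_i|$ has the law of~$M_i$
  for each~$i$.  The value of $\Psi(v)$ follows from
  Theorem~\ref{thm:pass}.
\end{proof}

\begin{remark}
  The recursion~\eqref{eq:soft} describes a Brownian particle, moving
  through time scales, on which each store acts as dry friction.  For
  friction applied at a constant rate, the corresponding identity in
  law is due to Graversen and Shiryaev~\cite{GS}.
\end{remark}

We return to the original scheduling problem.  Define
\[
  c(t)=\Var\Bigl(\frac1t\int_0^tX(u)\,du\Bigr),\qquad
  M=\sup_{t>0}\bigl(B_{c(t)}-\bar s(t)\bigr),\qquad
  \Phi=\E f(M).
\]
For $w(x)=x^+$ and $z\ge0$ we have $\Phi=\frac12\E(M-z)^+$, which
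is~\eqref{eq:main}.  The extent to which variance and power share a
band of time scales is measured by
\[
  \Delta_K=\sup_{t>0}\,
  \min\Bigl(\sqrt{V(t)-V(K^4t)},\ s(t)-s(K^4t)\Bigr).
\]

\begin{theorem}
  \label{thm:main}
  Suppose that the stores are ideal and that demand is Gaussian with
  margin~$z$.  For any $K\ge1$, put
  $e_K=\Delta_K+3(\sigma+P)K^{-1/4}$.  Then
  \[
    \Phi-e_K\le\Jf\le\Jc\le\Phi+e_K.
  \]
  Further, there is one causal policy whose cost is at most $\Phi+e_K$
  for every weighting~$w$ and every horizon~$T$.
\end{theorem}

\begin{proof}
  We have $c(t)=\int\kappa(t/a)\,\nu(da)$, where
  $\kappa(x)=2\int_0^1(1-y)(1-xy)^+dy$.  The function $\kappa$ is
  continuous and strictly decreasing, and
  $1-x/3\le\kappa(x)\le\min(1,1/x)$.  Hence $c$ decreases continuously
  and strictly from $\sigma^2$ to~$0$, and
  \begin{equation}
    \label{eq:cV}
    V(Kt)-\sigma^2/K<c(t)\le V(t/K)+\sigma^2/K.
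  \end{equation}
  Thus $M=M(\bar b)$, where $\bar b$ is the continuous function on
  $[0,\sigma^2]$ with $\bar b(c(t))=\bar s(t)$.  Directly from the
  definitions we also have
  \begin{equation}
    \label{eq:ss}
    s(t)\le\bar s(t)\le s(t/K)+P/K.
  \end{equation}

  Write $\Delta=\Delta_K$, $\theta=\Delta^2+\sigma^2/K$ and
  $q=\Delta+P/K$.  Let $b^+=b_{v(K)}$ and $b^-=b_{v(1/K)}$, regarded
  as functions on the whole line.  We claim that, for all $t>0$,
  \begin{equation}
    \label{eq:claim}
    b^+(c(t)-\theta)-q\le\bar s(t)\le b^-(c(t)+\theta)+q.
  \end{equation}
  By the definition of~$\Delta$ there are two cases, in each of which
  we use~\eqref{eq:cV}.
  \begin{compactenum}[(i)]
  \item $V(t/K^2)-V(K^2t)\le\Delta^2$.  If $\tau_i<t$ then
    $V(K\tau_i)\ge V(t/K)-\Delta^2\ge c(t)-\theta$; hence
    $b^+(c(t)-\theta)\le s(t)$.  If $\tau_i\ge t/K$ then
    $V(\tau_i/K)\le V(Kt)+\Delta^2<c(t)+\theta$; hence
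    $b^-(c(t)+\theta)\ge s(t/K)$.
  \item $s(t/K^2)-s(K^2t)\le\Delta$.  If $\tau_i<t/K^2$ then
    $V(K\tau_i)\ge V(t/K)\ge c(t)-\theta$; hence
    $b^+(c(t)-\theta)\le s(t/K^2)\le s(t)+\Delta$.  If
    $\tau_i\ge K^2t$ then $V(\tau_i/K)\le V(Kt)<c(t)+\theta$; hence
    $b^-(c(t)+\theta)\ge s(K^2t)\ge s(t/K)-\Delta$.
  \end{compactenum}
  In both cases~\eqref{eq:claim} follows from~\eqref{eq:ss}.

  Suppose next that two boundaries satisfy
  $b_1(u)\ge b_2(u-\theta)-q$ for $\theta<u<\sigma^2$.  Then
  \[
    M(b_1)\le q+\max_{u\le\theta}B_u+M'(b_2),
  \]
  where $M'$ is computed from the Brownian motion
  $B_{\theta+u}-B_\theta$.  Hence
  \[
    \E f(M(b_1))\le\E f(M(b_2))+\tfrac12(q+\sqrt\theta).
  \]
  By~\eqref{eq:claim} this applies to $(b_1,b_2)=(\bar b,b^+)$ and to
  $(b_1,b_2)=(b^-,\bar b)$.  Theorem~\ref{thm:law} now gives
  \[
    \Psi(v(K))\ge\Phi-\tfrac12(q+\sqrt\theta),\qquad
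    \Psi(v(1/K))\le\Phi+\tfrac12(q+\sqrt\theta).
  \]
  Since $\frac12(q+\sqrt\theta)\le\Delta+(\sigma+P)K^{-1/4}$, the
  bounds follow from~\eqref{eq:sandwich}.  Finally, the
  rates~\eqref{eq:pass} do not depend on~$w$.  Nor, therefore, does the
  causal policy built from them in the proof of
  Theorem~\ref{thm:static}, whose cost was bounded there for every~$T$.
\end{proof}

\begin{remark}
  \label{rem:regimes}
  Along any sequence of systems in which $\sigma+P$ is bounded and
  $\Delta_K\to0$ for each fixed~$K$, the error $\inf_Ke_K$ tends to
  zero.  Taking $K$ to be a power of~$2$ near $\delta^{-4}$ gives the
  following rates, with absolute constants.
  \begin{compactenum}[(a)]
  \item If demand is $\delta$-broad then, by~\eqref{eq:octave}, the
    error is $O\bigl((\sigma+P)\sqrt{\delta\log(1/\delta)}\bigr)$ for
    \emph{every} set of ideal stores.
  \item If $s(t)-s(2t)\le\delta P$ for all~$t$, where $\delta\le1/2$,
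    then the error is $O\bigl((\sigma+P)\,\delta\log(1/\delta)\bigr)$
    for \emph{every} covariance allowed in Section~\ref{sec:model},
    including a single exponential.
  \end{compactenum}
  For EEU with $z\ge0$, the reflection principle gives
  $\Phi\ge\E(\sigma Z-P-z)^+$.  Hence the relative error in (a) and (b)
  also tends to zero, provided that $P/\sigma$ and $z/\sigma$ remain
  bounded.
\end{remark}

\section{Minimisation of EEU in highly reliable systems}
\label{sec:reliable}

An additive error bound says little when shortfalls are very rare.  We
now show that~\eqref{eq:main} then remains correct on the logarithmic
scale.  For a single store without rate constraints the exponent below
is the familiar one for Gaussian queues---see~\cite{Man}.

We use three known results, in which $|A|$ denotes Lebesgue measure.
\begin{compactenum}[(a)]
\item Let full stores, which do not recharge, face a nonnegative
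  demand~$d$ on a bounded interval.  The greedy \emph{longest residual
    time first} (LRTF) policy is causal, and it serves all this demand
  if and only if $\int_Ad\le|A|\,\bar s(|A|)$ for every measurable
  subset~$A$ with $|A|>0$.  See \cite[Theorems~1 and~2]{CZ} and
  \cite[Section~2]{ZTECA}.
\item If $(Y_\alpha)$ is a separable, almost surely bounded, centred
  Gaussian family with variances at most~$\omega^2$, then
  $\limsup_{\varepsilon\to0}\varepsilon^2
  \log\Prob(\varepsilon\sup_\alpha Y_\alpha>1)\le-1/(2\omega^2)$.  This
  follows from the Borell--TIS inequality \cite[Theorem~2.1.1]{AT}.
\item Since $C(t)$ is nonnegative and nonincreasing in~$|t|$, Riesz's
  rearrangement inequality \cite[Theorem~3.7]{LL} gives
  $\Var\int_AX\le|A|^2c(|A|)$.
\end{compactenum}

\begin{theorem}
  \label{thm:ld}
  Fix any set of stores, possibly with losses.  Let $w(x)=x^+$ and
  $d(t)=\varepsilon X(t)-z$, where $z>0$.  As $\varepsilon\to0$, each of
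  $\varepsilon^2\log\Jf$, $\varepsilon^2\log\Jc$ and
  $\varepsilon^2\log\Phi$ converges to $-I$, where
  \[
    I=\inf_{t>0}\frac{(z+\bar s(t))^2}{2c(t)}.
  \]
  Here $c$ is computed from $X$, and $\Phi$ from $\varepsilon X$.
\end{theorem}

\begin{proof}
  Put $g(t)=z+\bar s(t)$.  In any period of length~$t$ the stores
  supply net energy at most $t\bar s(t)$.  Dividing time into such
  periods, we obtain
  \[
    \Jf\ge\E\bigl(\varepsilon\sqrt{c(t)}\,Z-g(t)\bigr)^+.
  \]
  Also $\Phi$ is at least half the right side.  Since $t$ is arbitrary,
  all three lower limits are at least~$-I$.  The upper bound for $\Phi$
  follows from (b), applied to the family $B_{c(t)}/g(t)$, and from
  H\"older's inequality with the exponent of the probability tending
  to~$1$.

  It remains to construct a causal policy.  When $d(t)<0$, let each
  store which is not full charge at rate $\min(Q_i,\eta_i|d(t)|/n)$;
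  this uses only surplus energy.  Divide time into blocks of length
  $H=\max_iE_i/\min(Q_i,\eta_iz/2n)$, and call the start of a block a
  \emph{renewal} if all the stores are then full.  From each renewal
  until the next, discharge the stores as the greedy LRTF policy would
  if applied to $d^+$ without recharging.  This is feasible, since
  recharging only raises their levels.  Any block throughout which
  $\varepsilon X\le z/2$ is followed by a renewal.

  Fix $N$, and consider a block which has at least $N$ predecessors.
  If energy is unserved within it then, by (a), one of two events
  occurs.
  \begin{compactenum}[(i)]
  \item Some subset $A$ of this block and its $N$ predecessors
    satisfies $\varepsilon\int_AX>|A|\,g(|A|)$.
  \item There are times $t_1,\dots,t_N$, one in each of these $N$
    predecessors, such that $\varepsilon\sum_jX(t_j)>Nz/2$.
  \end{compactenum}
  The variables $\int_AX/(|A|\,g(|A|))$ are almost surely bounded,
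  since $X$ is continuous and $g\ge z$.  By (c) their variances are at
  most $1/(2I)$.  The variance of $\sum_jX(t_j)$ is at most
  $\sum_{j,l}C((|j-l|-1)^+H)$, which is $o(N^2)$.  We may thus fix $N$
  so that the variables $2\sum_jX(t_j)/(Nz)$ also have variances at
  most $1/(2I)$.  By (b), each event then has probability at most
  $\exp(-(I+o(1))/\varepsilon^2)$, and by stationarity this is uniform
  over blocks.  The energy unserved in a block is at most the integral
  over it of $\varepsilon|X|$.  H\"older's inequality now gives
  $\limsup\varepsilon^2\log\Jc\le-I$.
\end{proof}

\section{Equivalent firm capacity of individual stores}
\label{sec:efc}

In this section the stores are ideal, demand is Gaussian with margin
$z\ge0$, and $w(x)=x^+$.  We write $\Phi(S,z)$ to show the dependence on
the stores and on the margin.  Let $S'$ be obtained from $S$ by adding a
store of rate~$p$ and duration~$\tau$.  Its \emph{equivalent firm
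  capacity} (EFC) according to~$\Phi$ is the solution $x\in[0,p]$ of
\begin{equation}
  \label{eq:efc}
  \Phi(S',z)=\Phi(S,z+x).
\end{equation}
A \emph{true} EFC is a solution in $[0,p]$ of the same equation for
$\Jc$, or for~$\Jf$.  Solutions exist by continuity in~$z$, since the
added store does no harm and does no more good than firm capacity~$p$.

The process $B_u-\bar b(u)$ has almost surely a unique maximiser on
$[0,\sigma^2]$, as does any continuous Gaussian process on a compact
interval whose increments have positive variance
\cite[Lemma~2.6]{KP}.  Write this maximiser as $c(L)$, where
$L\in[0,\infty]$, and call $L$ the \emph{critical duration}.

\begin{theorem}
  \label{thm:efc}
  For ideal stores and Gaussian demand with margin $z\ge0$, the right
  derivative of $\Phi(S,z)$ in $z$ is $-\frac12\Prob(M>z)$, and the
  solution of~\eqref{eq:efc} satisfies
  \begin{equation}
    \label{eq:derating}
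    \lim_{p\to0}\frac xp=\E\bigl(\min(1,\tau/L)\bigm|M>z\bigr).
  \end{equation}
  For fixed~$p$, if the error in Theorem~\ref{thm:main} is at most~$e$
  for both $S$ and~$S'$, then any true EFC is within
  $4e/\Prob(M>z+p)$ of~$x$.
\end{theorem}

\begin{proof}
  The first assertion is immediate from $\Phi=\frac12\E(M-z)^+$.  The
  added store increases $\bar s(t)$ by $p\min(1,\tau/t)$, which extends
  to a continuous function of $c(t)$ on $[0,\sigma^2]$.  As the
  maximiser is unique, the right derivative of $M$ at $p=0$ is
  $-\min(1,\tau/L)$.  The difference quotients lie in $[-1,0]$, and so
  the right derivative of $\Phi$ at $p=0$ is
  $-\frac12\E(\min(1,\tau/L);\,M>z)$.  Taking the ratio of the two
  derivatives gives~\eqref{eq:derating}.  Finally, a true EFC $x'$
  satisfies $|\Phi(S,z+x')-\Phi(S,z+x)|\le2e$, while on $[z,z+p]$ the
  function $\Phi(S,\cdot)$ decreases at rate at least
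  $\frac12\Prob(M>z+p)$.
\end{proof}

\begin{remark}
  Half the boundary crossing probability thus takes the place of the
  loss-of-load expectation in \cite[Theorem~3]{CZ}, and the law of one
  random variable~$L$ determines the de-rating
  factor~\eqref{eq:derating} for every duration.  For $\delta$-broad
  demand, with $\sigma$, $P$, $z$ and~$p$ fixed,
  Remark~\ref{rem:regimes} shows that the error in the EFC tends to
  zero with~$\delta$, uniformly over all durations.
\end{remark}

\section{Examples}
\label{sec:examples}

In both examples the stores are ideal, $w(x)=x^+$, and demand is
Gaussian with margin $z\ge0$ and
\[
  C(t)=\int_0^1(1-|t|/\Lambda^y)^+\,dy.
\]
This is a form of $1/f$ noise, in which unit variance is spread evenly
over the octaves between the time scales $1$ and~$\Lambda$.  We have
$V(\Lambda^y)=1-y$ for $y\in[0,1]$, and~\eqref{eq:broad} holds with
$\delta=1/\log_2\Lambda$.  If $\tau_i=\Lambda^{y_i}$ then, by
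Theorems~\ref{thm:static} and~\ref{thm:law}, both $\Jf$ and $\Jc$
converge as $\Lambda\to\infty$ to $\frac12\E(M(b_v)-z)^+$, where
$v_i=1-y_i$.

\begin{example}
  Let $z=0$, and add a store of rate $p$ and duration $\Lambda^y$ to a
  system with no storage.  Let $\Lambda\to\infty$ and then $p\to0$.
  Differentiating as in the proof of Theorem~\ref{thm:efc}, we find
  that the de-rating factor is the probability that Brownian motion on
  $[0,1]$ attains its maximum after time $1-y$.  By the arcsine law
  this is $(2/\pi)\arcsin\sqrt y$.  Thus a first store which outlasts
  one quarter of the variance of demand is worth one third of its rated
  power.
\end{example}

\begin{example}
  Take $n$ stores, each of rate $P/n$, with $y_i=i/n$.  Let
  $\Lambda\to\infty$ and then $n\to\infty$.  The boundary $b_v(u)$
  converges uniformly to~$Pu$.  By the classical law of the maximum of
  Brownian motion with drift, the minimised EEU converges to
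  \[
    \frac12\int_z^\infty\bigl(\Prob(Z>x+P)+e^{-2Px}\,\Prob(Z>x-P)\bigr)\,dx.
  \]
  For large $P$ and $z\le P/2$ this is asymptotic to $e^{-2Pz}/(4P)$.
  Its exponent depends on the \emph{product} of storage power and
  margin.

  For $z=1$ and $P=3$ the limit is about $2.0\times10^{-4}$, against
  $8.3\times10^{-2}$ without storage.  Two common simplifications fail
  here in opposite directions.  A single store with the same total rate
  and capacity has duration at least $\Lambda/n$.  It therefore gives
  the limit $\E(Z-4)^+\approx7.1\times10^{-6}$, which is too small by a
  factor of about~$28$.  On the other hand, suppose that in the static
  problem each store~$i$ responds only to its own band~$\xi_i$.  The
  outputs are then independent with mean zero, their sum has variance
  at most $P^2/n$, and in the limit the stores achieve nothing.  In
  this example the whole benefit comes from passing to the slower
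  stores, as in~\eqref{eq:soft}, whatever the faster ones cannot
  absorb.
\end{example}

\end{document}
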